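# Extended Kalman Filtering with a Stale Input Estimate: Exact Covariance and Unstable Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**—In inverse filtering with unknown inputs, the adversary is modeled by an extended Kalman filter (EKF) whose derivation discards the newest input correction as negligible. The discarded term can be as large as the estimation error itself. We show that, on time-invariant linear models, discarding it nevertheless costs neither stability nor variance. The filter is exponentially stable if and only if the model is strongly detectable, and its true error covariance then converges to exactly that of the unbiased minimum-variance filter. For time-varying models, we obtain a sharp stability threshold and the best constants for covariance and bias. On non-linear models, the threshold gives local guarantees, and the filter can be unstable on an attracting orbit of period two. The corresponding inverse EKF makes a similar approximation, and this one is harmful: it can diverge exponentially on a linear model whose plant and forward filter are both deadbeat. A change of gain removes the divergence.

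**Index Terms**—Consistency, counter-adversarial systems, extended Kalman filter, inverse filtering, unknown inputs.

## I. Introduction

A tracker often has to follow a system driven by an input for which it has no model. In counter-adversarial applications, the tracker is an 'adversary', and the input is a maneuver known only to the tracked 'defender'. The defender may in turn estimate the adversary's estimate from observed actions. This inverse filtering problem was formulated in [2] and extended to non-linear models and unknown inputs by Singh, Chattopadhyay and Mishra [1].

For linear models, the reference forward filter is the unbiased minimum-variance (UMV) filter [3], [4]. Its stability conditions were developed in [5], [6] and shown to be necessary in the time-invariant case in [7]. Covariance bounds for time-varying models appear in [8]. These analyses all concern filters whose state update cancels the unknown input exactly.

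For non-linear models without direct feed-through (DF), the adversary of [1] instead runs the filter of Pan *et al.* [9], called EKF-without-DF. This filter does not reduce to the UMV filter on a linear model. The derivation in [1, Appendix A] reveals why: a term proportional to the difference of two successive input estimates is dropped from the state update, while the covariance recursion is left unchanged. Successive input estimates contain fresh measurement noise, so their difference is not small even for a constant input.

What, then, does this filter's covariance describe, and when is the filter stable? To our knowledge, neither question has been examined. The EKF stability theorems of [1] exclude unknown inputs, and the same recursions are retained in [10]. Our main contributions are:

**1) Exact covariance.** On a time-invariant linear model, EKF-without-DF is stable exactly when the UMV filter is. The two filters then have the same limiting error covariance, although their estimates differ.

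**2) Sharp stability threshold.** For time-varying models, let $\theta$ bound the contraction of the UMV filter and $\gamma^2$ the one-step shrinkage of the reported input covariance. We prove contraction for $\theta\gamma<1$, exhibit divergence for $\theta\gamma>1$, and determine the worst-case covariance and bias. Local non-linear guarantees follow.

**3) Divergence of the inverse filter.** It is stated in [1, Sec. V], with details omitted, that the consistency argument given there carries over to the unknown-input inverse filters. We show that this fails for the inverse EKF (I-EKF) without DF, whose error can grow exponentially while its reported covariance stays bounded. We also give a stabilizing gain.

The splitting of the UMV covariance into an input-free part and an input part is classical in two-stage filtering [11], [12]. The principle that a lossless interconnection tolerates a constant delay is familiar from teleoperation [13]. Our starting point is that the first has the structure required by the second.

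Section II sets up the filter and its error dynamics. Sections III and IV treat the forward and inverse filters. Section V gives closed-form examples, and Section VI concludes.

We write $(a,b)$ for a stacked column vector and $X\preceq Y$ if $Y-X$ is positive semidefinite. A matrix is *Schur* if its spectral radius is below one. For positive definite (p.d.) $X$, set $\|a\|_X=(a^TX^{-1}a)^{1/2}$. For p.d. $X$ and $Y$, we repeatedly use
$$DXD^T\preceq Y\quad\Longrightarrow\quad\|Da\|_Y\le\|a\|_X,\tag{1}$$
which holds because $\|Y^{-1/2}DX^{1/2}\|\le1$.

## II. Desiderata for Unknown-Input Filtering

The defender's state $x_k\in\mathbb R^n$, the adversary's measurement $y_k\in\mathbb R^p$, and the defender's observation $a_k$ of the adversary's estimate $\hat x_k$ satisfy
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=G\hat x_k+\epsilon_k .$$
The input $u_k\in\mathbb R^m$ is deterministic. The noises are centered, mutually independent and independent across time, with p.d. covariances $Q$, $R$ and $\Sigma_\epsilon$. They need not be Gaussian. Initial errors are square-integrable and independent of the noises.

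### A. Forward filter

Let $F_k,B_k$ be the Jacobians of $f$ at $(\hat x_k,\hat u_{k-1})$, and let $H_k$ be that of $h$ at $\hat x_{k+1|k}$. Assume $\Sigma_0\succ0$ and the existence condition $\operatorname{rank}(H_kB_k)=m$. The EKF-without-DF recursions are as follows.

*Prediction:*
$$\hat x_{k+1|k}=f(\hat x_k,\hat u_{k-1}),\quad \nu_k=y_{k+1}-h(\hat x_{k+1|k}),\quad P_k=F_k\Sigma_kF_k^T+Q .$$

*Gain computation:*
$$S_k=H_kP_kH_k^T+R,\quad K_k=P_kH_k^TS_k^{-1},\quad T_k=I-K_kH_k,\quad N_k=T_kB_k,$$
$$U_k=(B_k^TH_k^TS_k^{-1}H_kB_k)^{-1},\qquad M_k=U_kB_k^TH_k^TS_k^{-1}.$$

*Update:*
$$\hat x_{k+1}=\hat x_{k+1|k}+K_k\nu_k,\quad \hat u_k=\hat u_{k-1}+M_k\nu_k,\quad \Sigma_{k+1}=T_kP_k+N_kU_kN_k^T .$$

These agree with [1, Sec. III-A] because $R^{-1}(I-H_kK_k)=S_k^{-1}$ and $M_kH_kB_k=I$. Our $H_k,K_k,M_k,U_k$ are denoted there by $H_{k+1},K^x_{k+1},K^u_k,\Sigma^u_k$.

The term dropped from the state update is
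$$N_k(\hat u_k-\hat u_{k-1}).\tag{2}$$
Restoring it replaces $K_k$ by $E_k=K_k+N_kM_k$. On a linear model, this yields the UMV filter, whose covariance recursion is that of $\Sigma_k$.

### B. Error dynamics

Consider the linear model $x_{k+1}=F_kx_k+B_ku_k+w_k$, $y_{k+1}=H_kx_{k+1}+v_{k+1}$. Put
$$e_k=x_k-\hat x_k,\quad d_k=u_{k-1}-\hat u_{k-1},\quad z_k=(e_k,d_k),\quad \delta_k=u_k-u_{k-1},$$
with $u_{-1}=u_0$. Substituting $\nu_k=H_k(F_ke_k+B_k(d_k+\delta_k)+w_k)+v_{k+1}$ gives
$$z_{k+1}=A_kz_k+L_k(w_k,v_{k+1})+(N_k\delta_k,0),\tag{3}$$
where
$$A_k=\begin{bmatrix}T_kF_k&N_k\\-M_kH_kF_k&0\end{bmatrix},\qquad L_k=\begin{bmatrix}T_k&-K_k\\-M_kH_k&-M_k\end{bmatrix}.$$
For every input, the true covariance $C_k=\operatorname{Cov}(z_k)$ therefore obeys
$$C_{k+1}=A_kC_kA_k^T+\Omega_k,\qquad \Omega_k=L_k\operatorname{diag}(Q,R)L_k^T.\tag{4}$$
We collect the reported covariances in $W_k=\operatorname{diag}(\Sigma_k,U_{k-1})$, with $U_{-1}=U_0$.

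**Lemma 1 (Covariance balance).** *For every $k$, the matrix $\Omega_k$ is p.d., and*
$$L_k\operatorname{diag}(P_k,R)L_k^T=\operatorname{diag}(T_kP_k,U_k),\tag{5}$$
$$A_k\operatorname{diag}(\Sigma_k,U_k)A_k^T+\Omega_k=W_{k+1}.\tag{6}$$
*Moreover, every $E$ with $EH_kB_k=B_k$ satisfies*
$$\Sigma_{k+1}\preceq(I-EH_k)P_k(I-EH_k)^T+ERE^T,\tag{7}$$
*with equality for $E=E_k$.*

*Proof:* See Appendix A. ∎

Inequality (7) is the known optimality of the UMV gain [3], [4]. Identity (6) drives our results. It differs from the true recursion (4) only in having $U_k$ where $W_k$ has $U_{k-1}$.

## III. Forward EKF-without-DF

### A. Time-invariant linear models

**Definition 1 (Exponential stability).** The filter is exponentially stable if there are $c>0$ and $0<\rho<1$ such that $\|A_{k+j-1}\cdots A_k\|\le c\rho^j$ for all $k\ge0$ and $j\ge1$.

**Definition 2 (Strong detectability [14]).** The triple $(F,B,H)$ is strongly detectable if $\begin{bmatrix}\lambda I-F&-B\\H&0\end{bmatrix}$ has rank $n+m$ for every complex $\lambda$ with $|\lambda|\ge1$.

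**Theorem 1 (Stability and exact covariance).** *For a time-invariant linear model, the following are equivalent.*

1. *$(F,B,H)$ is strongly detectable.*
2. *The UMV covariance $\Sigma_k$ is bounded.*
3. *EKF-without-DF is exponentially stable.*
4. *The true error covariance $C_k$ of EKF-without-DF is bounded.*

*When these hold, $\Sigma_k$ and $U_k$ have limits $\Sigma$ and $U$ independent of the initialization. For every input sequence,*
$$\lim_{k\to\infty}C_k=W:=\operatorname{diag}(\Sigma,U).$$
*If the input is constant, then also $\mathbb E[z_k]\to0$ exponentially.*

*Proof:* See Appendix B. ∎

The equivalence of 1) and 2) and the convergence of $\Sigma_k$ belong to the UMV theory [5]–[7]. The assertions about EKF-without-DF are new. From here on, gains without a time index denote limits.

*Remark 1:* The theorem does not hold because (2) is small. For a constant input, (2) equals $N_k(d_k-d_{k+1})$, and
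$$\operatorname{Cov}(d_{k+1},d_k)=-M_kHF\operatorname{Cov}(e_k,d_k)\to0 .$$
Its covariance thus tends to $2NUN^T$, twice the entire input part of $\Sigma$. Dropping it exchanges one input error for an uncorrelated error of equal covariance.

*Remark 2:* The length of the delay is immaterial. Use the limiting gains, and replace $\hat u_{k-1}$ by $\hat u_{k-\tau}$ throughout the filter, for any $\tau\ge1$. By (5), $\operatorname{diag}(\Sigma,U,\dots,U)$ solves the Lyapunov equation for $(e_k,d_k,\dots,d_{k-\tau+1})$. Since $\Omega\succ0$, a left eigenvector with eigenvalue of modulus at least one must vanish on the first two blocks. The shift structure then makes it vanish entirely. Hence this filter is also stable, with limiting state error covariance $\Sigma$.

### B. Time-varying linear models

Suppose that, for constants $0<\theta<1\le\gamma$ and all $k$,
$$F_k\Sigma_kF_k^T\preceq\theta^2P_k,\qquad U_{k-1}\preceq\gamma^2U_k.\tag{8}$$
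Both conditions involve only matrices computed by the filter, and a suitable $\theta$ exists whenever $P_k$ is bounded. By (1) and (7), the noise-free UMV error contracts by the factor $\theta$ in the norms $\|\cdot\|_{\Sigma_k}$, regardless of $\gamma$. For EKF-without-DF, define
$$V_k(e,d)=\|e\|_{\Sigma_k}^2+(\gamma/\theta)\|d\|_{U_{k-1}}^2 .$$

**Theorem 2 (Sharp threshold).** *Under (8), every $z$ satisfies*
$$V_{k+1}(A_kz)\le\theta\gamma\,V_k(z).\tag{9}$$
*Let $\theta\gamma<1$. If $C_0\preceq W_0$, then for all $k$*
$$\operatorname{Cov}(e_k)\preceq\kappa\Sigma_k,\qquad\kappa=\frac{\gamma^2(1-\theta^2)}{1-\theta^2\gamma^2}.\tag{10}$$
*If $\mathbb E[z_0]=0$, then*
$$\sum_k\|\mathbb E[e_k]\|_{\Sigma_k}^2\le\frac1{(1-\theta\gamma)^2}\sum_k\|\delta_k\|_{U_k}^2.\tag{11}$$
*For no pair $(\theta,\gamma)$ can any of these three constants be reduced, even among scalar models of period two. Whenever $\theta\gamma>1$, some such model satisfies (8) and has exponentially growing error variance.*

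*Proof:* See Appendix C. ∎

*Remark 3:* If $U_k$ is non-decreasing, then $\gamma=\kappa=1$, and $\Sigma_k$ bounds the true covariance at every step. Instability requires repeated drops in $U_k$. At each drop, the filter treats an old input estimate as though it had the accuracy of the new one.

### C. Non-linear models

The first part of the next result carries the covariance identity to non-linear equilibria. The second uses the bounded non-linearity method of [15] and, as in that work, places its hypotheses on the filter's own run.

**Theorem 3 (Local non-linear guarantees).**

1. *Let $f,h$ be $C^3$ near an equilibrium $x^*=f(x^*,u^*)$. Suppose its linearization is strongly detectable, with $F$ Schur and $\operatorname{rank}(HB)=m$. Let $u_k\equiv u^*$, and let the actual noises be $\sigma w_k$ and $\sigma v_k$, where $w_k,v_k$ are uniformly bounded. If $(x_0,\hat x_0,\hat u_{-1},\Sigma_0)$ lies in a sufficiently small neighborhood of $(x^*,x^*,u^*,\Sigma)$, then, as $\sigma\to0$,*
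$$\limsup_{k\to\infty}\big\|\mathbb E[z_kz_k^T]-\sigma^2W\big\|=O(\sigma^3).$$

2. *Let $f,h$ have bounded first and second derivatives. Consider a run along which (8) holds with $\theta\gamma<1$, and $W_k,W_k^{-1}$ are bounded. Put $\omega_k=\|w_k\|+\|v_{k+1}\|+\|\delta_k\|$. For each $\rho\in(\sqrt{\theta\gamma},1)$, there are $c,r>0$, depending only on $\rho,Q,R$ and these bounds, such that $\|z_0\|\le r$ and $\sup_k\omega_k\le r$ imply*
$$\|z_k\|\le c\rho^k\|z_0\|+c\sum_{j<k}\rho^{k-1-j}\omega_j .$$

*Proof:* See Appendix D. ∎

## IV. I-EKF-without-DF

### A. Inverse filter

On a time-invariant linear model, the adversary's estimate satisfies, for $k\ge1$,
$$\hat x_{k+1}=T_kF\hat x_k+N_kM_{k-1}(y_k-HF\hat x_{k-1})+K_ky_{k+1}.$$
The I-EKF-without-DF of [1, Sec. III-A] estimates $(\hat x_k,\hat u_{k-2})$. It substitutes its own earlier estimate for $\hat x_{k-1}$ and treats that value as known.

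On a linear model, its Jacobians with respect to $\hat u_{k-2}$ vanish. The state block of its recursions is therefore closed, and reads as follows.

*Prediction:*
$$\hat{\hat x}_{k+1|k}=T_kF\hat{\hat x}_k+N_kM_{k-1}H(x_k-F\hat{\hat x}_{k-1})+K_kHx_{k+1},$$
$$\bar P_k=T_kF\bar\Sigma_kF^TT_k^T+N_kM_{k-1}RM_{k-1}^TN_k^T+K_kRK_k^T.\tag{12}$$

*Update:*
$$\bar K_k=\bar P_kG^T(G\bar P_kG^T+\Sigma_\epsilon)^{-1},\qquad\bar\Sigma_{k+1}=(I-\bar K_kG)\bar P_k,$$
$$\hat{\hat x}_{k+1}=\hat{\hat x}_{k+1|k}+\bar K_k(a_{k+1}-G\hat{\hat x}_{k+1|k}).$$

Put $\bar e_k=\hat x_k-\hat{\hat x}_k$ and $\bar d_k=M_{k-1}(v_k-HF\bar e_{k-1})$. Then
$$\bar e_{k+1}=(I-\bar K_kG)(T_kF\bar e_k+N_k\bar d_k+K_kv_{k+1})-\bar K_k\epsilon_{k+1}.\tag{13}$$

Like the forward filter, this filter has a delayed error term that its covariance recursion does not model. There is, however, no counterpart of Theorem 1.

**Theorem 4 (Divergence of I-EKF-without-DF).** *Let $Q=I_3$, $R=I_2$, $\Sigma_\epsilon=1$, and*
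$$F=\begin{bmatrix}0&\lambda&0\\0&0&0\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad H=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\quad G=\begin{bmatrix}0&1&1\end{bmatrix}.$$
*Then $F^2=0$ and $A_{k+2}A_{k+1}A_k=0$. For every input and initialization, $\bar\Sigma_k$ is bounded and $[\bar\Sigma_k]_{22}=2/9$ for $k\ge2$. Yet the second component $\alpha_k$ of $\bar e_k$ satisfies*
$$\mathbb E[\alpha_{k+1}^2]=(\lambda/9)^2\,\mathbb E[\alpha_{k-1}^2]+2/9,\qquad k\ge1.$$
*Thus the inverse filter understates its error for every $\lambda\ne0$, and it diverges exponentially for $|\lambda|>9$.*

*Proof:* See Appendix E. ∎

### B. Stabilized inverse filter

The prediction of the state can be retained if the gain is computed from the forward covariance.

**Theorem 5 (Stabilizing gain).** *Consider a strongly detectable time-invariant linear model with arbitrary $G$. Replace the inverse gain by*
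$$\bar K_k=\Sigma_{k+1}G^T(G\Sigma_{k+1}G^T+\Sigma_\epsilon)^{-1}.$$
*Then the dynamics of $(\bar e_k,\bar d_k)$ are exponentially stable. For every input,*
$$\lim_{k\to\infty}\mathbb E[\bar e_k\bar e_k^T]\preceq(\Sigma^{-1}+G^T\Sigma_\epsilon^{-1}G)^{-1}.$$

*Proof:* See Appendix F. ∎

*Remark 4:* This gain needs no second Riccati recursion, but it need not be optimal. Given the defender's trajectory, $(\hat x_k,\hat u_{k-1})$ is a Markov state driven by $v_{k+1}$ alone. A Kalman filter on that state is the optimal linear inverse.

## V. Examples

### A. Resonant maneuver

Let $x_{k+1}=-x_k+u_k+w_k$ and $y_k=x_k+v_k$, with $Q=q$ and $R=1$. Then $\Sigma=1$, $U=2+q$ and $N=1/(2+q)$. The limiting error variance is one. For a constant input, the dropped term has limiting variance $2/(2+q)$, which is nearly as large when $q$ is small.

The mean errors obey $e_{k+1}=(-e_k+d_k+\delta_k)/(2+q)$ and $d_{k+1}=e_k$. For $u_k=(-1)^k$, the steady-state bias is $-2(-1)^k/q$. A unit maneuver can therefore produce an arbitrarily large bias as $q\to0$, while the reported variance remains correct.

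### B. Instability on an attracting cycle

Let $f(x,u)=x^2+u$, $h(x)=x$, $Q=q$ and $R=1$. Then $\Sigma_k=1$ for $k\ge1$. The Jacobian of the noise-free error map at zero error is
$$A_k=\begin{bmatrix}2x_k/s_k&1/s_k\\-2x_k&0\end{bmatrix},\qquad s_k=1+q+4x_k^2 .$$
By Theorem 1, it is Schur at every equilibrium, for every $q>0$.

For $u_k\equiv-1$, the plant has the superattracting cycle $-1,0,-1,\dots$. Starting from $-1$, the product of the two Jacobians is $\operatorname{diag}(2/(1+q),0)$. Zero error is therefore unstable whenever $q<1$, although the input is constant and the whole state is measured. With (2) restored, the filter simply returns $\hat x_k=y_k$.

### C. Direct feed-through

Theorem 1 does not extend to the EKF-with-DF of [16], recorded in [1, Sec. III-B]. Take $x_{k+1}=bu_k+w_k$ and $y_k=(x_k+u_k,x_k)+v_k$, with unit noise covariances. A single noise-free measurement determines both state and input. The filter's prediction variance is one, and its input gain is $[1,\ -1/2]$. The input error is thus multiplied by $-b/2$ at each step and diverges for $|b|>2$.

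## VI. Summary

On time-invariant linear models, the term dropped from EKF-without-DF affects neither the domain of stability nor the limiting covariance. Its omission does cause bias under maneuvers, and it can cause instability when the Jacobians vary. The worst case of both effects is governed by $\theta\gamma$. This threshold is sharp over the class (8), though an individual model may be stable beyond it. The related approximation in I-EKF-without-DF can destroy stability even for time-invariant linear models, where a change of gain repairs it. Our non-linear guarantees are local, and we have assumed p.d. noise covariances throughout.

## Appendix A: Proof of Lemma 1

Omit the index $k$. The diagonal blocks on the left of (5) are $TPT^T+KRK^T=TP$ and $MSM^T=U$. The off-diagonal block is
$$(KR-TPH^T)M^T=(KS-PH^T)M^T=0 .$$
The left side of (6) equals $L\operatorname{diag}(P,R)L^T+\operatorname{diag}(NUN^T,0)$, so (6) follows from (5).

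Given $(e,d)$, put
$$\nu=-HBd,\qquad w=e+K\nu,\qquad v=\nu-Hw.\tag{14}$$
Then $L(w,v)=(e,d)$. Hence $L$ is onto and $\Omega\succ0$.

The right side of (7) equals $TP+(E-K)S(E-K)^T$. Now $(E-K)HB=N$. Also $S\succeq HBUB^TH^T$, because $S^{-1/2}HBUB^TH^TS^{-1/2}$ is an orthogonal projection. This proves (7). The choice $E-K=NM$ is admissible and gives equality.

## Appendix B: Proof of Theorem 1

### A. The undetectable subspace

Let $\tilde M$ be a left inverse of $HB$, and put
$$\Pi=I-HB\tilde M,\qquad\tilde F=(I-B\tilde MH)F,\qquad\tilde H=\Pi HF=H\tilde F .$$
Let $\mathcal V$ be the largest $\tilde F$-invariant subspace of $\ker\tilde H$ on which all eigenvalues have modulus at least one.

For $\lambda\ne0$, the equations $(\lambda I-F)\xi=B\mu$ and $H\xi=0$ are equivalent to
$$\tilde F\xi=\lambda\xi,\qquad \tilde H\xi=0,\qquad \mu=-\tilde MHF\xi .$$
Thus 1) holds if and only if $\mathcal V=\{0\}$.

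The pair induced by $(\tilde F,\tilde H)$ on $\mathbb R^n/\mathcal V$ is detectable. Choose $J$ so that $(\tilde F-J\tilde H)^T$ is Schur on its invariant subspace $\mathcal V^\perp$. The gain $E=B\tilde M+J\Pi$ satisfies $EHB=B$ and $(I-EH)F=\tilde F-J\tilde H$. Iterating (7) with this gain shows that, for any $\Sigma_0\succeq0$,
$$\sup_k\ell^T\Sigma_k\ell<\infty\qquad\text{for all }\ell\perp\mathcal V.\tag{15}$$

### B. Condition 1) implies the others and the limits

Condition 2) follows from (15). By (7), the continuous map $\mathcal R:\Sigma_k\mapsto\Sigma_{k+1}$ is monotone. Hence $\mathcal R^k(0)$ increases to a fixed point $\Sigma$.

Let $E$ now be the optimal gain at $\Sigma$, and let $\Phi=(I-EH)F$. Then
$$\Sigma-\Phi\Sigma\Phi^T=(I-EH)Q(I-EH)^T+ERE^T\succ0,$$
so $\Sigma\succ0$ and $\Phi$ is Schur. Monotonicity and (7) give
$$\mathcal R^k(0)\preceq\Sigma_k\preceq\Sigma+\Phi^k(\Sigma_0-\Sigma)(\Phi^k)^T .$$
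Therefore $\Sigma_k\to\Sigma$, and all gains converge.

In the limit, (6) becomes
$$AWA^T+\Omega=W,\qquad W\succ0,\quad\Omega\succ0.\tag{16}$$
So $A$ is Schur, and $A_k\to A$ gives 3). By (4) and (16),
$$C_{k+1}-W=A_k(C_k-W)A_k^T+o(1).$$
Thus $C_k\to W$, which also gives 4). The assertion about the mean follows from (3).

### C. Condition 4) implies 3)

If $C_k\preceq\bar cI$, then (4) bounds $\Omega_k$, and hence $K_k$. The right inverses (14) are then uniformly bounded. So $\Omega_k\succeq\underline cI$ for some $0<\underline c<\bar c$. For $k\ge1$, it follows that $C_k\succeq\underline cI$ and
$$A_kC_kA_k^T\preceq(1-\underline c/\bar c)C_{k+1}.$$
Now (1) gives 3).

### D. If 1) fails, then 2) fails

Let the columns of $\Xi$ form a basis of $\mathcal V\ne\{0\}$. Write $\tilde F\Xi=\Xi Z$ and $\Gamma=-\tilde MHF\Xi$. All eigenvalues of $Z$ have modulus at least one. Since $H\Xi Z=\tilde H\Xi=0$,
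$$F\Xi+B\Gamma=\Xi Z,\qquad H\Xi=0.\tag{17}$$
In particular, $(I-E_kH)F\Xi=\Xi Z$.

Choose $c>0$ with $Q\succeq cF\Xi\Xi^TF^T$. Induction using the equality case of (7) gives
$$\Sigma_k\succeq\Xi X_k\Xi^T,\qquad X_k=c\sum_{j=1}^kZ^j(Z^j)^T.$$
For each unit vector $\ell$, the sequence $(Z^T)^j\ell$ does not tend to zero, so $\ell^TX_k\ell$ increases to infinity. By compactness of the unit sphere, the smallest eigenvalue of $X_k$ tends to infinity. Hence 2) fails. By (1), we also obtain
$$\|\Xi\alpha\|_{\Sigma_k}\to0\qquad\text{for every }\alpha.\tag{18}$$

### E. If 1) fails, then 3) fails

Suppose that 3) holds, so that $A_k$ is bounded. Let $A_*$ be any limit point of $A_k$, with upper-right block $N_*$. We show that $A_*$ preserves the subspace $\mathcal W=\mathcal V\times\operatorname{ran}\Gamma$ and does not contract volume on it.

Take $\eta=\Gamma\alpha$. By (17), (1) and (18),
$$\|\eta\|_{U_k}=\|HB\eta\|_{S_k}=\|HF\Xi\alpha\|_{S_k}\le\|\Xi\alpha\|_{\Sigma_k}\to0 .$$
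We have $N_kU_kN_k^T\preceq\Sigma_{k+1}$, $K_kS_kK_k^T\preceq P_k$ and $B-N_k=K_kHB$. Hence (1) yields
$$\|N_k\eta\|_{\Sigma_{k+1}}\to0,\qquad\|(N_k-B)\eta\|_{P_k}\to0 .$$

By (15), $\ell^T\Sigma_{k+1}\ell$ is bounded for $\ell\perp\mathcal V$, and $\ell^TP_k\ell$ is bounded for $\ell\perp F\mathcal V$. The inequality $|\ell^Ta|\le(\ell^TX\ell)^{1/2}\|a\|_X$ then shows that
$$N_*\eta\in\mathcal V,\qquad(N_*-B)\eta\in F\mathcal V .$$

The first inclusion defines a linear map $\Lambda$ on $\operatorname{ran}\Gamma$ through $N_*\eta=\Xi Z\Lambda\eta$. By the second inclusion and (17), some $\beta$ satisfies
$$\Xi Z\Lambda\eta-B\eta=\Xi Z\beta-B\Gamma\beta .$$
Multiplying by $H$ gives $\eta=\Gamma\beta$, since $HB$ is injective. It follows that $\beta=\Lambda\eta$, and so
$$\Gamma\Lambda\eta=\eta\qquad\text{for all }\eta\in\operatorname{ran}\Gamma.\tag{19}$$

For arbitrary $\alpha$ and $\eta\in\operatorname{ran}\Gamma$, (17) gives
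$$A_k(\Xi\alpha,\eta)=\big(\Xi Z\alpha+N_k(\eta-\Gamma\alpha),\ \Gamma\alpha\big).$$
Thus $A_*$ preserves $\mathcal W$. In the coordinates $(\alpha,\eta)$, it acts as the map
$$(\alpha,\eta)\mapsto\big(\alpha+\Lambda(\eta-\Gamma\alpha),\ \Gamma\alpha\big)$$
followed by $\operatorname{diag}(Z,I)$. By (19), the displayed map is its own inverse. Consequently,
$$\big|\det(A_*|_{\mathcal W})\big|=|\det Z|\ge1 .$$

Fix $j$ with $c\rho^j<1$ in Definition 1. Pass to a subsequence along which $A_k,\dots,A_{k+j-1}$ all converge. The product of their limits has norm below one. Yet its restriction to $\mathcal W$ has determinant of modulus at least one, a contradiction.

## Appendix C: Proof of Theorem 2

### A. Contraction and bias

Let
$$(e',d')=A_k(e,d)+(N_k\delta,0)=L_k(F_ke,0)+(N_k(d+\delta),0).$$
By (5), the map $(\xi,v,\eta)\mapsto L_k(\xi,v)+(N_k\eta,0)$ carries the covariance $\operatorname{diag}(P_k,R,U_k)$ to $W_{k+1}$. Hence (1) and (8) give
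$$\|e'\|_{\Sigma_{k+1}}^2+\|d'\|_{U_k}^2\le\theta^2\|e\|_{\Sigma_k}^2+\big(\gamma\|d\|_{U_{k-1}}+\|\delta\|_{U_k}\big)^2.\tag{20}$$
Since $d'$ does not depend on $d$ or $\delta$, setting these to zero shows that
$$\|d'\|_{U_k}^2\le\theta^2\|e\|_{\Sigma_k}^2.\tag{21}$$
Take $\delta=0$ and add $(\gamma/\theta-1)$ times (21) to (20). This gives (9).

For (11), fix a finite horizon. Let $a,b,c$ be the $\ell^2$ norms, over that horizon, of the sequences $\|\mathbb E[e_k]\|_{\Sigma_k}$, $\|\mathbb E[d_k]\|_{U_{k-1}}$ and $\|\delta_k\|_{U_k}$. Summing (20) and (21), with $\mathbb E[z_0]=0$, gives
$$a^2\le\theta^2a^2+(\gamma b+c)^2-b^2,\qquad b\le\theta a .$$
The first right side is non-decreasing in $b$ because $\gamma\ge1$. Therefore $a^2\le(\theta\gamma a+c)^2$, which is (11).

### B. Covariance

Put $\kappa'=\kappa/\gamma^2$. Then $\kappa\ge\kappa'\ge1$ and $\kappa'=1+(\kappa-1)\theta^2$. We prove by induction that $C_k\preceq\operatorname{diag}(\kappa\Sigma_k,\kappa'U_{k-1})$, which holds at $k=0$.

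By (8), $\kappa F_k\Sigma_kF_k^T+Q\preceq\kappa'P_k$ and $\kappa'U_{k-1}\preceq\kappa U_k$. So (4) and (5) give
$$C_{k+1}\preceq\kappa'\operatorname{diag}(T_kP_k,U_k)+\kappa\operatorname{diag}(N_kU_kN_k^T,0)\preceq\operatorname{diag}(\kappa\Sigma_{k+1},\kappa'U_k).$$

### C. Sharpness

In a scalar model with $Q=R=1$, we have $\Sigma_{k+1}=H_k^{-2}$ and $U_k=(P_k+H_k^{-2})/B_k^2$. Put $\chi=1/(1-\theta^2)$, fix $t>0$, and take $\Sigma_0=t^2$. The first three columns below specify a model, and the last three follow from them.

| $k$ | $F_k$ | $B_k$ | $H_k$ | $\Sigma_k$ | $P_k$ | $U_k$ |
|---|---|---|---|---|---|---|
| even | $\theta\sqrt\chi/t$ | $\sqrt{\chi+t^{-2}}/\gamma$ | $t$ | $t^2$ | $\chi$ | $\gamma^2$ |
| odd | $0$ | $\sqrt{1+t^2}$ | $1/t$ | $t^{-2}$ | $1$ | $1$ |

Thus (8) holds. For odd $k$, $N_k=t^2/\sqrt{1+t^2}$. By (3), the normalized error $s_j=e_{2j}/t$ obeys
$$s_{j+1}=-\mu_t\Big(s_j+\frac{w_{2j}}{\theta\sqrt\chi}\Big)+\frac{\delta_{2j+1}}{\sqrt{1+t^{-2}}}+\zeta_j,\qquad\mu_t=\frac{\theta\gamma}{\sqrt{(1+t^{-2})(1+t^{-2}/\chi)}}.$$
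Here $\zeta_j$ is centered and independent of $(s_j,w_{2j})$.

As $t\to\infty$, $\mu_t\to\theta\gamma$. This proves that the rate in (9) is sharp, and it gives exponential growth for large $t$ when $\theta\gamma>1$.

When $\theta\gamma<1$, the limiting variance of $s_j$ is at least $\mu_t^2/(\theta^2\chi(1-\mu_t^2))$, which tends to $\kappa$. The $\ell^2$ gain from $(\delta_{2j+1})$ to $(\mathbb E[s_j])$ is $(1+t^{-2})^{-1/2}/(1-\mu_t)$, which tends to $1/(1-\theta\gamma)$.

## Appendix D: Proof of Theorem 3

We begin with part 2). Recursion (3) holds exactly once the Taylor remainders of $f$ and $h$ are added to $w_k$ and $v_{k+1}$. Both remainders are $O((\|z_k\|+\omega_k)^2)$. By (6) and the bounds on $W_k$, the matrices $L_k$ and $N_k$ are bounded.

Put $s_k=V_k(z_k)^{1/2}$, which is uniformly equivalent to $\|z_k\|$. For $s_k,\omega_k\le1$, (9) gives
$$s_{k+1}\le\sqrt{\theta\gamma}\,s_k+c_1(s_k^2+\omega_k).\tag{22}$$
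Choose $0<\bar s\le1$ with $c_1\bar s\le\rho-\sqrt{\theta\gamma}$. Then choose $r\le1$ so small that $s_0\le\bar s$ and $c_1r\le(1-\rho)\bar s$. By induction, $s_k\le\bar s$ and $s_{k+1}\le\rho s_k+c_1\omega_k$. This proves part 2).

For part 1), let $\zeta_k=(x_k-x^*,z_k,\Sigma_k-\Sigma)$. Its update is a $C^2$ function of $\zeta_k$ and the noises near zero, and it vanishes at zero.

Without noise, $z_k=0$ implies $z_{k+1}=0$, regardless of $x_k$ and $\Sigma_k$. The Jacobian at zero is therefore block lower triangular. Its diagonal blocks are $F$, $A$ and the derivative of $\mathcal R$ at $\Sigma$.

By (7), $\mathcal R(\Sigma+X)\preceq\Sigma+\Phi X\Phi^T$ for all small symmetric $X$, with equality at $X=0$. That derivative is thus $X\mapsto\Phi X\Phi^T$. All three diagonal blocks are Schur.

In a norm in which the Jacobian contracts, the argument following (22) gives $\limsup_k\|\zeta_k\|=O(\sigma)$, uniformly over the noise realizations. Moreover,
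$$z_{k+1}=Az_k+\sigma L(w_k,v_{k+1})+O(\|\zeta_k\|^2+\sigma^2).$$
Let $z'_{k+1}=Az'_k+L(w_k,v_{k+1})$ with $z'_0=0$. Then $z'_k$ is bounded, and $\limsup_k\|z_k-\sigma z'_k\|=O(\sigma^2)$ uniformly. By (16), $\mathbb E[z'_k(z'_k)^T]\to W$. The claim follows.

## Appendix E: Proof of Theorem 4

Put $s_k=2+\lambda^2[\Sigma_k]_{22}\ge2$. Then $P_k=\operatorname{diag}(s_k-1,1,1)$, $S_k=\operatorname{diag}(s_k,2)$, and
$$K_k=\begin{bmatrix}1-1/s_k&0\\0&1/2\\0&0\end{bmatrix},\quad M_k=\begin{bmatrix}1&0\end{bmatrix},\quad N_k=\begin{bmatrix}1/s_k\\0\\1\end{bmatrix},\quad T_kF=F/s_k .$$
Thus $A_k$ sends $(e^{(1)},e^{(2)},e^{(3)},d)$ to
$$\big((\lambda e^{(2)}+d)/s_k,\ 0,\ d,\ -\lambda e^{(2)}\big).$$
Three successive applications give zero.

In (12), the first term affects only the $(1,1)$ entry, to which it contributes $(\lambda/s_k)^2[\bar\Sigma_k]_{22}$. The lower-right $2\times2$ block of $\bar P_k$ is therefore $\operatorname{diag}(1/4,1)$. It follows that
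$$G\bar P_kG^T+1=\tfrac94,\qquad[\bar K_k]_2=\tfrac19,\qquad[\bar\Sigma_{k+1}]_{22}=\tfrac14-\tfrac1{36}=\tfrac29 .$$
This also shows that $\bar P_k$ and $\bar\Sigma_k$ are bounded.

In (13), the second component of the prediction error is $v^{(2)}_{k+1}/2$, and the third is $v^{(1)}_k-\lambda\alpha_{k-1}$. Hence
$$\alpha_{k+1}=\tfrac\lambda9\,\alpha_{k-1}+\tfrac19\big(4v^{(2)}_{k+1}-v^{(1)}_k-\epsilon_{k+1}\big).$$
The last term is centered and independent of $\alpha_{k-1}$, with variance $18/81=2/9$. This gives the stated recursion.

## Appendix F: Proof of Theorem 5

Put $\bar z_k=(\bar e_k,\bar d_k)$ and $D_k=\operatorname{diag}(I-\bar K_kG,I)$. By (13),
$$\bar z_{k+1}=D_kA_k\bar z_k-D_kL_k(0,v_{k+1})-(\bar K_k\epsilon_{k+1},0).\tag{23}$$
The noise terms are independent of $\bar z_k$. All coefficients converge by Theorem 1.

Let $\Sigma^+=(\Sigma^{-1}+G^T\Sigma_\epsilon^{-1}G)^{-1}$ and $W^+=\operatorname{diag}(\Sigma^+,U)$, so that $W^+\preceq W$. The limit $D$ is invertible because $I-\bar KG=\Sigma^+\Sigma^{-1}$.

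Put $\Psi=\operatorname{diag}(\bar K\Sigma_\epsilon\bar K^T,0)$. The Joseph form of the covariance update and (16) give
$$W^+=DWD^T+\Psi\succeq(DA)W^+(DA)^T+D\Omega D^T+\Psi .$$
Since $D\Omega D^T\succ0$, the matrix $DA$ is Schur. So (23) is exponentially stable.

The limiting noise covariance in (23) is at most $D\Omega D^T+\Psi$. Iterating the displayed inequality shows that $\lim_k\mathbb E[\bar z_k\bar z_k^T]\preceq W^+$. The upper-left block is the claim.
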